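\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries Sharp Coverage of Simultaneous Sensitivity Sets for False Discovery Proportions in Observational Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
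\maketitle

\begin{abstract}
The closed sensitivity analysis of Lin and Fogarty bounds the false discovery proportion of every subset of outcomes in a matched observational study while allowing for hidden bias. With a fixed number of outcomes, its asymptotic simultaneous coverage is known to be at least $1-\alpha$. We prove that the coverage is at least $1-\alpha/2$ at every sensitivity parameter $\Gamma>1$, for any dependence among the outcomes and any true bias within the model. The Bonferroni thresholds may therefore be doubled, so that a two-sided analysis uses one-sided critical values. With $B$ matched sets and bounded scores, the guarantee allows $\exp\{o(B^{1/3})\}$ outcomes. Both the constant $1/2$ and the exponent $1/3$ are best possible. For general two-sided local tests and a fixed number of outcomes, the sharp guarantee is $\sqrt{1-\alpha}$. The results also hold when only a quantile of the hidden biases is bounded, and the Bonferroni result extends to hypotheses of zero average effect.
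\end{abstract}

\section{Introduction}

An association in an observational study may reflect an effect of the treatment, or it may reflect a covariate that nobody measured. A sensitivity analysis asks whether the association survives every hidden bias up to a stated magnitude $\Gamma$ \citep{ros87}. A study with many outcomes must then make two allowances, one for the worst hidden bias and one for multiplicity. These are usually made separately, which leaves open how large the error rate of the combined procedure can really be.

We answer this question for inference on the false discovery proportion (FDP). \citet{gs11} showed that closed testing bounds the number of true null hypotheses in all subsets at once, so that a subset may be chosen after seeing the data. \citet{fs16} observed that one hidden bias must account for all outcomes together, and built a more powerful test of an intersection hypothesis on this observation. \citet{lf25} combined the two ideas into the \emph{closed sensitivity analysis}. Their Theorem~1 gives simultaneous coverage $1-\alpha$ for local tests of level $\alpha$. Their Theorem~2 gives coverage $1-\alpha-o(1)$ for the procedure they implement, which applies Bonferroni tests to two-sided normal $p$-values for a fixed number of sharp null hypotheses. Both proofs evaluate the local test at the true hidden bias only.

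In this paper we also use the biases close to the true one. Under the assumptions of their Theorem~2, we show that the same procedure has coverage at least $1-\alpha/2-o(1)$ whenever $\Gamma>1$. It can thus be run at level $2\alpha$, which gives bounds that are never larger and requires no new algorithm. We prove the result for exponentially many outcomes, and we show that neither the constant nor the growth exponent can be improved. We also find the sharp coverage for general two-sided local tests, and we treat hypotheses about average effects.

The case of one outcome is an instance of a known principle: a confidence interval for a scalar parameter with a wide identified interval needs only one-sided critical values \citep{im04,van06,sto09}. That argument does not extend to several outcomes that share a bias, as Section~\ref{sec:naive} explains. In the multivariate methods known to us, one-sided critical values are used with one-sided alternatives \citep{fs16,cof20,fhz26}, while an analysis that leaves the directions open is calibrated for both tails \citep{fs16,ros16,lf25}. Sample splitting is another way to reduce the allowance for multiplicity \citep{bek26}. Our result requires neither prespecified directions nor a planning sample. The exponent $1/3$ is familiar from the normal calibration of many tests without hidden bias \citep{fhy07}. What is new here is that the halving persists throughout that range, and that taking the worst case over biases does not raise the exponent.

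\subsection{Motivating example: critical values for twenty-one outcomes}

\citet{lf25} study the effects of childhood abuse on 21 adult outcomes. Their analysis rejects the local test for a set of outcomes if, under every permitted bias, some standardized statistic in the set reaches a critical value in absolute value. The first row of Table~\ref{tab:crit} gives their critical values at $\alpha=0.05$, and the second gives those that we justify. The third row is a lower bound for every valid rule whose critical value depends only on the size of the set. The last two rows differ by less than $0.01$.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
Number of outcomes in the intersection & 1 & 2 & 4 & 10 & 21\\
\midrule
\citet{lf25} & 1.960 & 2.241 & 2.498 & 2.807 & 3.038\\
Sufficient (Theorem~\ref{thm:main}) & 1.645 & 1.960 & 2.241 & 2.576 & 2.823\\
Necessary (Theorem~\ref{thm:sharp}) & 1.645 & 1.955 & 2.234 & 2.568 & 2.815\\
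\bottomrule
\end{tabular}
\caption{Critical values for asymptotic simultaneous coverage of $95\%$ when $\Gamma>1$.}
\label{tab:crit}
\end{table}

Section~\ref{sec:setup} sets out the notation and the property of sensitivity models on which our results rest. Section~\ref{sec:main} states the coverage guarantees and their sharpness. Section~\ref{sec:weak} treats average effects, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material that follows the references.

\section{Matched designs and sensitivity models with many outcomes}\label{sec:setup}

\subsection{Hypotheses, deviates and the closed sensitivity analysis}

There are $N$ units in matched sets $\cM_1,\ldots,\cM_B$. Set $b$ has one treated unit $I_b$, and $Z_i$ indicates that unit $i$ is treated. The potential outcomes $r_{Tik}$ and $r_{Cik}$, for $k\in[K]=\{1,\ldots,K\}$, are fixed. A \emph{configuration} $\varrho$ is a positive vector in $\R^N$ that sums to one over each matched set. Under $\P_\varrho$ the $I_b$ are independent, with $\P_\varrho(I_b=i)=\varrho_i$ for $i\in\cM_b$. We write $\varrho_0$ for the true configuration and $\P$ for $\P_{\varrho_0}$. A \emph{sensitivity model} is a set $\cP$ of configurations.

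Until Section~\ref{sec:weak}, $H_k$ is the sharp null hypothesis that $r_{Tik}=r_{Cik}$ for all $i$. Let $H_\cJ=\bigcap_{k\in\cJ}H_k$, let $\cH_0$ index the true hypotheses, and put $m=|\cH_0|$ and $V(\cR)=|\cR\cap\cH_0|$. The FDP of a nonempty set $\cR$ is $V(\cR)/|\cR|$. We assume $m\ge1$, since otherwise no error is possible.

Outcome $k$ is tested with $T_k=\sum_iZ_iq_{ik}$. The scores $q_{ik}$ are functions of the observed values of outcome $k$, so they are fixed under $H_k$. A set with a single control is handled by letting $I_b$ be the control and negating the scores, so full matching is included. Define
\[
\sigma_{k,\varrho}^2=\sum_{b=1}^B\sum_{i\in\cM_b}\varrho_i\Big(q_{ik}-\sum_{j\in\cM_b}\varrho_jq_{jk}\Big)^2,
\qquad
W_{k,\varrho}=\frac{T_k-\sum_i\varrho_iq_{ik}}{\sigma_{k,\varrho}},
\]
where we assume $\sigma_{k,\varrho}>0$.

Let $\Phi$ be the standard normal distribution function, let $\bar\Phi=1-\Phi$, and define $z_j$ by $\bar\Phi(z_j)=\alpha/(2j)$. The Bonferroni local test \emph{accepts $H_\cJ$ at $\varrho$} if
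\begin{equation}\label{eq:bonf}
\max_{k\in\cJ}|W_{k,\varrho}|<z_{|\cJ|}.
\end{equation}
The empty intersection is always accepted. For any family of local tests, the closed sensitivity analysis reports
\begin{equation}\label{eq:v}
v(\cR)=\max\big\{|\cJ\cap\cR|:\ H_\cJ\text{ is accepted at some }\varrho\in\cP\big\};
\end{equation}
see \citet[Proposition~2]{lf25}. The sensitivity set for the FDP is $\{0,1/|\cR|,\ldots,v(\cR)/|\cR|\}$. We write $v_\alpha$ for the bound based on \eqref{eq:bonf}.

The \emph{coverage} of $v$ is the probability that $V(\cR)\le v(\cR)$ for all $\cR\subseteq[K]$. Taking $\cJ=\cH_0$ in \eqref{eq:v} shows that
\begin{equation}\label{eq:reduce}
\text{coverage of }v\ \ge\ \P\{H_{\cH_0}\text{ is accepted at some }\varrho\in\cP\}.
\end{equation}
The configuration in this event may depend on the data.

\subsection{Sensitivity models with slack}

For $h\in\R^N$ and $i\in\cM_b$, write
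\[
h_i^\circ=h_i-\sum_{j\in\cM_b}\varrho_{0j}h_j,\qquad \varrho^h_i=\varrho_{0i}(1+h_i^\circ).
\]
The vector $\varrho^h$ is a configuration whenever $\|h\|_\infty<1/2$.

\begin{definition}\label{def:slack}
The configuration $\varrho_0$ has \emph{slack} $\eta\in(0,1/2)$ in $\cP$ if there are signs $s_1,\ldots,s_N\in\{-1,1\}$ such that $\varrho^h\in\cP$ whenever $0\le s_ih_i\le\eta$ for all $i$.
\end{definition}

Slack means that the weight of each unit can move a little in one direction. It allows $\varrho_0$ to be an extreme point of $\cP$, and the analyst need not know the signs.

To give examples, fix positive numbers $e_i$ and bounds $\Gamma_b\ge1$. The associated \emph{box} consists of the configurations that are proportional on each $\cM_b$ to $(e_iw_i)_{i\in\cM_b}$, for some $w_i\in[1,\Gamma_b]$.

\begin{example}[Rosenbaum's model]
The model $\cP_\Gamma$ of \citet{ros87} is the box with $e_i=1$ and $\Gamma_b=\Gamma$. In this model $v_\alpha$ is the bound $v_\Gamma^*$ of \citet{lf25}.
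\end{example}

\begin{example}[Quantiles of hidden biases]\label{ex:quant}
\citet{wl25} impose the ratio bound $\Gamma$ only in a given number of unspecified matched sets. The configurations satisfying this restriction form a union of boxes with all $\Gamma_b\ge\Gamma$. \citet{lf25} name this model as a direction for further work.
\end{example}

\begin{example}[Marginal model with known nominal propensity scores]\label{ex:msm}
Suppose that individuals are assigned independently, with odds of treatment within a factor $\Gamma$ of known nominal odds \citep{tan06}. Regard each individual as a set whose two members are the two treatment arms. The model is then a box, with the nominal probabilities of the arms as the $e_i$.
\end{example}

\begin{proposition}\label{prop:slack}
If $\cP$ is a union of boxes in which every $\Gamma_b\ge\Gamma>1$, then every $\varrho_0\in\cP$ has slack $(1-\Gamma^{-1/2})/2$ in $\cP$.
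\end{proposition}

\section{Coverage of the sensitivity sets}\label{sec:main}

\subsection{Halving the error rate}

We consider arbitrary sequences of studies with $B\to\infty$ and $\alpha\in(0,1)$ fixed. All other quantities may vary along the sequence. For $k\in\cH_0$, define the standardized scores $a_k=q_k^\circ/\sigma_{k,\varrho_0}$, where $q_k=(q_{1k},\ldots,q_{Nk})$, and put
\[
L=\max_{k\in\cH_0}\sum_{i=1}^N\varrho_{0i}|a_{ki}|^3,\qquad
\Delta=\max_{k\in\cH_0}\max_{i}|a_{ki}|.
\]
Here $L$ is the largest Lyapunov ratio, and $L\le\Delta$. For bounded scores with variances of order $B$, we have $\Delta=O(B^{-1/2})$.

\begin{theorem}[Simultaneous validity at half the nominal error rate]\label{thm:main}
Let $\varrho_0$ have slack $\eta$ in $\cP$. Suppose that either
\begin{enumerate}
\item[(a)] $m$ is bounded and $L/\eta\to0$; or
\item[(b)] $\Delta/\eta\to0$ and $\Delta^2(\log m)^3\to0$.
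\end{enumerate}
Then
\[
\P\big\{V(\cR)\le v_\alpha(\cR)\text{ for all }\cR\subseteq[K]\big\}\ \ge\ 1-\frac\alpha2-o(1).
\]
\end{theorem}

Theorem~2 of \citet{lf25} fixes $K$ and assumes that the Lyapunov ratios vanish uniformly over $\cP_\Gamma$. By Proposition~\ref{prop:slack}, these assumptions imply (a) for every $\Gamma>1$ with $\varrho_0\in\cP_\Gamma$. This includes studies that have no hidden bias in fact. When $\Delta=O(B^{-1/2})$, condition (b) holds if $\log K=o(B^{1/3})$ and $\sqrt B(\Gamma-1)\to\infty$. Since $v_\alpha$ increases with $\cP$, the event in the theorem covers all larger values of $\Gamma$ at once. There is no gain at $\Gamma=1$ itself, where a single null outcome has limiting coverage exactly $1-\alpha$.

The unused half of the error rate can be spent in two ways.

\paragraph{Application 1: smaller sensitivity sets.}
For $\alpha<1/2$, the bound $v_{2\alpha}$ has coverage at least $1-\alpha-o(1)$, and $v_{2\alpha}\le v_\alpha$ for every data set. Every claim that at least so many outcomes in $\cR$ are affected therefore survives at least as much hidden bias as before. In Rosenbaum's model, the integer programs of \citet{lf25} compute $v_{2\alpha}$ without modification.

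\paragraph{Application 2: adding a second analysis.}
Let $v'$ be any prespecified simultaneous bound with coverage at least $1-\alpha/2-o(1)$, for example one based on different scores. By a union bound, $\min(v_\alpha,v')$ has coverage at least $1-\alpha-o(1)$. The researcher keeps every conclusion of the original analysis and gains those of the second.

\subsection{Why the argument for one outcome does not extend}\label{sec:naive}

With one outcome, the model can shift the deviate a long way in at least one direction, so only one tail can produce a rejection. It is tempting to add these one-sided probabilities over the outcomes. However, the configuration that brings one deviate into $(-z_m,z_m)$ may push another out. This is the mechanism behind the non-consonant rejections from which the closed sensitivity analysis draws its power.

For an illustration outside our class of models, take independent standard normal deviates that bias can shift only along the line spanned by $(1,M,\ldots,M^{m-1})$. Each deviate on its own can be shifted anywhere. For large $M$, though, only the last can be moved appreciably without forcing another out of range. The rejection probability tends to $1-(1-\alpha/m)^{m-1}$ as $M\to\infty$, which is close to $\alpha$ when $m$ is large and $\alpha$ is small.

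\subsection{A square-root law for general local tests}

Slack excludes this behavior, because the units that generate the sampling noise are also the units whose weights can move. In the limit, the attainable shifts include a cone generated by directions that together account for all of the noise. The following inequality then applies.

\begin{proposition}\label{prop:harris}
Let $G=\sum_{j=1}^n\xi_jg_j$, where $g_j\in\R^m$ and the $\xi_j$ are independent standard normal variables. Let $D=\{\sum_jt_jg_j:t_j\ge0\}$. For every open set $S\subseteq\R^m$ with $S=-S$,
\[
\P(G\in S+D)\ \ge\ \P(G\in S)^{1/2}.
\]
\end{proposition}

This is a short consequence of the correlation inequality of \citet{har60}, in the manner of the square-root trick of percolation theory \citep{gri99}. It places no other restriction on the shape of $S$, so it is not limited to Bonferroni tests.

Let $W_{\cJ,\varrho}=(W_{k,\varrho})_{k\in\cJ}$, and let $\Sigma_{\cJ,\varrho}$ be its null correlation matrix under $\varrho$. Consider a local test that accepts when $(W_{\cJ,\varrho},\Sigma_{\cJ,\varrho})\in\mathcal S_\cJ$, for a fixed, relatively open set $\mathcal S_\cJ$ of pairs of a vector and a correlation matrix. We call the test \emph{two-sided of level $\alpha$} if, for each $\Sigma$, the section $\{w:(w,\Sigma)\in\mathcal S_\cJ\}$ is symmetric about the origin and has $\mathcal N(0,\Sigma)$ probability at least $1-\alpha$. Examples are the Bonferroni and \v Sid\'ak tests, and the tests that compare $\max_k|w_k|$ or $\sum_kw_k^2$ with its exact Gaussian quantile.

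\begin{theorem}[Square-root law]\label{thm:sqrt}
Let $K$ be fixed, let $\varrho_0$ have slack $\eta$ in $\cP$, and suppose that $L/\eta\to0$. If every local test is two-sided of level $\alpha$, then the bound \eqref{eq:v} has coverage at least $\sqrt{1-\alpha}-o(1)$.
\end{theorem}

Thus two-sided local tests of level $2\alpha-\alpha^2$ suffice for asymptotic coverage $1-\alpha$.

When $m\to\infty$ there is no finite-dimensional Gaussian limit, and we prove Theorem~\ref{thm:main} differently. We construct a configuration from the few deviates that lie near or beyond the critical value. The main step, Lemma~\ref{lem:conflict}, shows that correcting one of them is unlikely to harm another.

\subsection{Limits to further improvement}

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $\Gamma>1$ and let $\cP=\cP_\Gamma$. There are sequences of studies with $\varrho_0\in\cP_\Gamma$ and $\Delta\to0$ that have the following properties.
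\begin{enumerate}
\item[(a)] Fix $1\le m\le K$, and replace $z_1,\ldots,z_K$ in \eqref{eq:bonf} by any positive constants $c_1,\ldots,c_K$. In some sequence with $m$ true null hypotheses, the coverage is at most $\Phi(c_m)^m+o(1)$.
\item[(b)] For every $\epsilon>0$, in some sequence with $\Delta^2(\log m)^3$ bounded, the coverage of $v_\alpha$ is at most $\epsilon+o(1)$.
\item[(c)] In some sequence of paired studies with $\Delta=O(B^{-1/2})$ and $\log K\sim B^{1/3}\log B$, the coverage of $v_\alpha$ tends to zero.
\end{enumerate}
\end{theorem}

Part (a) with $m=1$ shows that the bound $1-\alpha/2$ is attained for every $K$. It also shows that coverage $1-\alpha$ requires the two-sided $p$-value thresholds to satisfy
\[
2\bar\Phi(c_m)\le2\{1-(1-\alpha)^{1/m}\}\le-\frac{2\log(1-\alpha)}{m}.
\]
At $\alpha=0.05$, the last expression is $2.6\%$ above our threshold $2\alpha/m$. For \v Sid\'ak's critical values, defined by $\{2\Phi(c_m)-1\}^m=1-\alpha$, we have $\Phi(c_m)^m\to\sqrt{1-\alpha}$ as $m\to\infty$. Hence the constant in Theorem~\ref{thm:sqrt} is the best that holds for all $K$. Parts (b) and (c) show that the growth condition in Theorem~\ref{thm:main} cannot be weakened to boundedness, and that the exponent $1/3$ cannot be raised even for pairs.

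\section{Extension to average treatment effects}\label{sec:weak}

An outcome can violate the sharp null and still have no effect on average. We now count such outcomes as false discoveries too. For a set with one treated unit and $i\in\cM_b$, let
\[
y_{ik}=r_{Tik}-\frac{1}{|\cM_b|-1}\sum_{j\in\cM_b\setminus\{i\}}r_{Cjk}.
\]
In Example~\ref{ex:msm}, let $y_{ik}$ instead be the treated potential outcome on the treatment arm, and minus the control potential outcome on the control arm. In both cases $y_{ik}$ is observed when $Z_i=1$, and $\sum_iy_{ik}$ is the total effect on outcome $k$. Redefine $H_k$ as the hypothesis $\sum_iy_{ik}=0$, and redefine $\cH_0$, $m$ and $V$ accordingly.

Inverse probability weighting and studentization were used in sensitivity analyses for one average effect by \citet{fog20,fog23}. In the same spirit, let
\[
\widehat W_{k,\varrho}=\frac{\sum_iZ_iy_{ik}/\varrho_i}{(\sum_iZ_iy_{ik}^2/\varrho_i^2)^{1/2}},
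\]
with $0/0=0$. Let $\widehat v_\alpha$ be the bound \eqref{eq:v} obtained by using $\widehat W_{k,\varrho}$ in \eqref{eq:bonf}. All outcomes still share one configuration.

\begin{theorem}[Average effects]\label{thm:weak}
Let $\varrho_0$ have slack bounded away from zero in $\cP$. Suppose that, uniformly over $k\in\cH_0$, the numbers $|y_{ik}|/\varrho_{0i}$ are bounded and $B^{-1}\Var(\sum_iZ_iy_{ik}/\varrho_{0i})$ is bounded away from zero. If $\log m=o(B^{1/3})$, then $\widehat v_\alpha$ has coverage at least $1-\alpha/2-o(1)$.
\end{theorem}

\section{Discussion}\label{sec:disc}

We determined the worst-case asymptotic coverage of the closed sensitivity analysis when hidden bias is allowed. It is $1-\alpha/2$ for Bonferroni local tests, and $\sqrt{1-\alpha}$ over all two-sided local tests. The Bonferroni guarantee holds for exponentially many outcomes, with the optimal exponent.

These guarantees are asymptotic, and we give no rate for the remainder terms. The doubled thresholds should not be used when $\Gamma-1$ is comparable to $B^{-1/2}$. We do not know whether the critical values in the last row of Table~\ref{tab:crit} are themselves sufficient. The lower bound also leaves room for critical values that depend on the observed scores.

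Beyond sharp nulls in Rosenbaum's model, our results concern validity only. Efficient computation of \eqref{eq:v} for Example~\ref{ex:quant} and for average effects remains to be developed, as does a treatment of Example~\ref{ex:msm} with estimated propensity scores.

\newpage
\begin{center}\Large\bfseries Supplementary Material\end{center}
\appendix

\section{Preliminary derivations}

\subsection{Standard inequalities}

We use the following published results.

\emph{Harris's inequality} \citep{har60,epw67}. If $A$ is an increasing event and $A'$ is a decreasing event in finitely many independent real variables, then $\P(A\cap A')\le\P(A)\P(A')$.

\emph{\v Sid\'ak's inequality} \citep{sid67}. A centered Gaussian vector $G\in\R^m$ with unit variances satisfies $\P(\max_k|G_k|<z)\ge\{1-2\bar\Phi(z)\}^m$ for $z>0$.

\emph{The inequalities of Bernstein and Hoeffding} \citep[Chapter~2]{blm13}. Let $Y_1,\ldots,Y_B$ be independent with mean zero, $|Y_b|\le\lambda$ and $\sum_b\E Y_b^2\le\sigma^2$. For $x>0$, the probability $\P(\sum_bY_b\ge x)$ is at most $\exp\{-x^2/(2\sigma^2+2\lambda x/3)\}$, and also at most $\exp\{-x^2/(2B\lambda^2)\}$.

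\emph{Cram\'er's expansion for bounded summands} \citep{fel43}. If moreover $\sum_b\E Y_b^2=1$, there are absolute constants $c_0,C_0>0$ such that, for $1\le x\le c_0/\lambda$,
\begin{equation}\label{eq:cramer}
\left|\log\frac{\P(\sum_bY_b\ge x)}{\bar\Phi(x)}-\frac{x^3}{6}\sum_b\E Y_b^3\right|\le C_0(\lambda x+\lambda^2x^4).
\end{equation}

\subsection{Perturbing the true configuration}

Give $\R^N$ the inner product $\ip{a}{h}=\sum_i\varrho_{0i}a_ih_i$, with norm $\|\cdot\|$. Call $a$ \emph{centered} if $a=a^\circ$. The map $h\mapsto h^\circ$ is the orthogonal projection onto the centered vectors, and $\|h^\circ\|_\infty\le2\|h\|_\infty$.

Put $X(a)=\sum_ba_{I_b}$. For centered $a$ and $a'$, the variables $X(a)$ and $X(a')$ have mean zero and covariance $\ip{a}{a'}$ under $\P$. For $k\in\cH_0$ we have $\|a_k\|=1$ and $X(a_k)=W_{k,\varrho_0}$. Throughout, $s_i$ denotes the signs in Definition~\ref{def:slack}.

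\begin{lemma}\label{lem:shift}
If $a$ is centered and $\|h\|_\infty\le\epsilon<1/2$, then $\E_{\varrho^h}X(a)=\ip{a}{h}$ and
\[
(1-2\epsilon)\|a\|^2\le\Var_{\varrho^h}X(a)\le(1+2\epsilon)\|a\|^2.
\]
In particular, $W_{k,\varrho^h}=\{X(a_k)-\ip{a_k}{h}\}/\tau_k$ for $k\in\cH_0$, where $\tau_k>0$ and $|\tau_k^2-1|\le2\epsilon$.
\end{lemma}

\begin{proof}
The mean is $\sum_i\varrho_{0i}(1+h_i^\circ)a_i=\ip{a}{h^\circ}=\ip{a}{h}$. The variance under $\varrho$ is $\sum_b\min_c\sum_{i\in\cM_b}\varrho_i(a_i-c)^2$, and $|\varrho_i^h/\varrho_{0i}-1|\le2\epsilon$ for every $i$.
\end{proof}

\subsection{The limiting cone for a fixed number of true null hypotheses}

\begin{lemma}\label{lem:cone}
Let $m$ be fixed, $L\to0$ and $L/\epsilon_B\to0$. Every subsequence has a further subsequence along which the following hold, for some $G$ and $D$ of the form in Proposition~\ref{prop:harris}.
\begin{enumerate}
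\item[(i)] The vector $(X(a_k))_{k\in\cH_0}$ converges in distribution to $G$, and its covariance matrix converges to that of $G$.
\item[(ii)] For each $d\in D$ there are nonrandom vectors $h=h_B$ with $0\le s_ih_i\le\epsilon_B$ for all $i$ and $(\ip{a_k}{h})_{k\in\cH_0}\to d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_i=s_i(a_{ki})_{k\in\cH_0}\in\R^m$, with Euclidean length $|x_i|$. Let $\nu_B$ be the measure on the unit sphere that puts mass $\varrho_{0i}|x_i|^2$ at $x_i/|x_i|$ for each nonzero $x_i$. Its total mass is $m$, and the covariance matrix in (i) equals $\int\theta\theta^\top d\nu_B(\theta)$. Pass to a subsequence along which $\nu_B$ converges weakly to some $\nu$. The covariance matrices then converge to $\Sigma=\int\theta\theta^\top d\nu(\theta)$. Since
\begin{equation}\label{eq:third}
\sum_i\varrho_{0i}|x_i|^3\le m^{3/2}L\to0,
\end{equation}
Lyapunov's theorem and the Cram\'er--Wold device give convergence to $\mathcal N(0,\Sigma)$.

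The matrix $\Sigma/m$ lies in the convex hull of the compact set $\{\theta\theta^\top:\theta\in\operatorname{supp}\nu\}$. Hence $\Sigma=\sum_{j=1}^nc_j\theta_j\theta_j^\top$ for some $c_j>0$ and $\theta_j\in\operatorname{supp}\nu$. Taking $g_j=\sqrt{c_j}\,\theta_j$ proves (i).

For (ii), fix $\delta>0$. Let $\mathcal I_j$ be the set of $i$ with $x_i\ne0$ and $|x_i/|x_i|-\theta_j|<\delta$, and put $\ell_j=\sum_{i\in\mathcal I_j}\varrho_{0i}|x_i|$. Because $\theta_j\in\operatorname{supp}\nu$, there is $c>0$ with $\sum_{i\in\mathcal I_j}\varrho_{0i}|x_i|^2\ge c$ for all $j$ and all large $B$. The Cauchy--Schwarz inequality and \eqref{eq:third} give $\ell_j\ge c^2/(m^{3/2}L)$.

Define $h^{(j)}_i=s_i\mathbf 1\{i\in\mathcal I_j\}/\ell_j$. Then $\|h^{(j)}\|_\infty=O(L)$, and
\[
(\ip{a_k}{h^{(j)}})_{k\in\cH_0}=\sum_{i\in\mathcal I_j}\frac{\varrho_{0i}|x_i|}{\ell_j}\,\frac{x_i}{|x_i|}
\]
is a convex combination of points within $\delta$ of $\theta_j$.

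Write $d=\sum_jt_j\theta_j$ with $t_j\ge0$. For large $B$, the vector $h=\sum_jt_jh^{(j)}$ satisfies $0\le s_ih_i\le\epsilon_B$, and its shift is within $\delta\sum_jt_j$ of $d$. As $\delta$ is arbitrary, the distance from $d$ to the set of attainable shifts tends to zero.
\end{proof}

\subsection{Extreme deviates when there are many true null hypotheses}\label{app:many}

In this subsection $m\to\infty$ and $\Delta^2(\log m)^3\to0$. Write $z=z_m$ and $\beta=\bar\Phi(z)=\alpha/(2m)$. Then
\[
z^2\sim2\log m,\qquad \beta=\exp\{-(1+o(1))z^2/2\},\qquad \Delta z^3\to0.
\]
Let $\cA$ be the list of the $2m$ vectors $\pm a_k$, $k\in\cH_0$, with any repetitions retained. By \eqref{eq:cramer} and Mills' ratio, for each fixed real $r$,
\begin{equation}\label{eq:tail}
\P\{X(a)\ge z+r/z\}=\{e^{-r}+o(1)\}\beta\qquad\text{uniformly in }a\in\cA.
\end{equation}

For $a\in\cA$, define $a^\oplus_i=a_i\mathbf 1\{s_ia_i>0\}$. This is the part of $a$ along which the configuration is allowed to move. It satisfies
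\begin{equation}\label{eq:oplus}
\ip{a}{a^\oplus}=\|a^\oplus\|^2,\qquad \|a^\oplus\|^2+\|(-a)^\oplus\|^2=1.
\end{equation}
Moving along $a^\oplus$ lowers the numerator of the deviate for $a$, and it raises the numerator for $a'$ when $\ip{a'}{a^\oplus}<0$. The next lemma shows that two such vectors are rarely both near the critical value. Its proof establishes an anti-concentration property for a maximum, of the kind studied for Gaussian vectors by \citet{cck15}, but here on a rare event.

\begin{lemma}\label{lem:conflict}
Fix $R>0$ and $\delta\in(0,1)$, and write $z_\pm=z\pm R/z$. The following event has probability tending to zero: $\max_{a\in\cA}X(a)\le z_+$, and there are $a,a'\in\cA$ with
\[
X(a)\ge z_-,\qquad X(a')\ge z_-,\qquad \ip{a'}{a^\oplus}<-2\delta.
\]
\end{lemma}

\begin{proof}
All $o(\cdot)$ terms are uniform in $a$ and $a'$.

\emph{Step 1: negatively correlated pairs.} If $\ip{a}{a'}\le-\delta$, then $\|a+a'\|^2\le2(1-\delta)$. Since $\Delta z\to0$, Bernstein's inequality gives
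\[
\P\{X(a+a')\ge2z_-\}\le\exp\{-(1+o(1))z^2/(1-\delta)\}.
\]
There are at most $4m^2=\exp\{(1+o(1))z^2\}$ such pairs, so together they contribute $o(1)$.

\emph{Step 2: reduction to a maximum.} Fix $a\in\cA$ and let $u=\|a^\oplus\|^2a-(a^\oplus)^\circ$. By \eqref{eq:oplus}, $-u$ is the component of $(a^\oplus)^\circ$ orthogonal to $a$. Thus $u$ is centered, $\ip{u}{a}=0$, $\|u\|\le1$ and $\|u\|_\infty\le3\Delta$. If $\ip{a}{a'}>-\delta$ and $\ip{a'}{a^\oplus}<-2\delta$, then $\ip{a'}{u}>\delta$. Put
\[
M=\max\{X(a'):a'\in\cA,\ \ip{a'}{u}\ge\delta\},
\]
with $M=-\infty$ if there is no such $a'$. By a union bound over the $2m=\alpha/\beta$ choices of $a$, it suffices to prove that
\begin{equation}\label{eq:window}
\P\{X(a)\ge z_-,\ z_-\le M\le z_+\}=o(\beta).
\end{equation}

\emph{Step 3: a coupling that raises $M$.} Fix $\theta\in(0,1)$, and set $c=(2R+1)/\delta$ and $t=c/z$. For large $B$, the vector $\tilde\varrho=\varrho^{tu}$ is a configuration; it need not lie in $\cP$. Independently across sets, couple $I_b$ maximally with a unit $\tilde I_b$ drawn from $\tilde\varrho$. Let $\tilde X$ and $\tilde M$ be computed from the $\tilde I_b$. Under this coupling,
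\[
\P(I_b=i\ne\tilde I_b)+\P(\tilde I_b=i\ne I_b)=|\tilde\varrho_i-\varrho_{0i}|\le3t\Delta\varrho_{0i}.
\]
For each $a'\in\cA$, the difference $\tilde X(a')-X(a')$ is a sum of independent terms bounded by $2\Delta$. Its mean is $t\ip{a'}{u}$, and its variance is at most $2\sum_i|\tilde\varrho_i-\varrho_{0i}|(a_i')^2\le6t\Delta$. Bernstein's inequality gives, for some $c'>0$ depending only on $c$ and $\theta$,
\[
\P\Big\{\max_{a'\in\cA}\big|\tilde X(a')-X(a')-t\ip{a'}{u}\big|\ge\theta/z\Big\}\le4m\exp\{-c'/(\Delta z)\}=o(\beta).
\]
The last equality holds because $\Delta z^3\to0$.

Outside this exceptional event, $X(a)\ge z_-$ implies $\tilde X(a)\ge z_--\theta/z$. Likewise, $M\ge z_-$ implies $\tilde M\ge z_-+t\delta-\theta/z>z_+$. With $A=\{X(a)\ge z_--\theta/z,\ M>z_+\}$, we conclude that
\begin{equation}\label{eq:couple}
\P\{X(a)\ge z_-,\ M\ge z_-\}\le\P_{\tilde\varrho}(A)+o(\beta).
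\end{equation}

\emph{Step 4: returning to $\P$.} The likelihood ratio of $\P_{\tilde\varrho}$ to $\P$ is $\prod_b(1+tu_{I_b})\le e^{tX(u)}$. It is at most $e^{c\theta}$ when $X(u)\le\theta z$.

On $A\cap\{X(u)>\theta z\}$ we have $X(a+\theta u)\ge(1+\theta^2)z-(R+1)/z$. By Lemma~\ref{lem:shift}, under $\tilde\varrho$ this variable has mean at most $t$ and variance at most $(1+6t\Delta)(1+\theta^2)$. Its summands are $O(\Delta)$, so Bernstein's inequality yields
\[
\P_{\tilde\varrho}\big(A\cap\{X(u)>\theta z\}\big)\le\exp\{-(1+o(1))(1+\theta^2)z^2/2\}=o(\beta).
\]
Hence $\P_{\tilde\varrho}(A)\le e^{c\theta}\P(A)+o(\beta)$.

Now subtract $\P\{X(a)\ge z_-,\ M>z_+\}$ from both sides of \eqref{eq:couple}. By \eqref{eq:tail}, the left side of \eqref{eq:window} is at most
\begin{align*}
&(e^{c\theta}-1)\P(A)+\P\{z_--\theta/z\le X(a)<z_-\}+o(\beta)\\
&\qquad\le\big\{(e^{c\theta}-1)e^{R+\theta}+e^{R+\theta}-e^R+o(1)\big\}\beta.
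\end{align*}
The constant $c$ does not depend on $\theta$. Letting $B\to\infty$ and then $\theta\downarrow0$ proves \eqref{eq:window}.
\end{proof}

\section{Proofs of results in Sections~\ref{sec:setup} and~\ref{sec:main}}

\subsection{Proof of Proposition~\ref{prop:slack}}

Choose one of the boxes that contains $\varrho_0$, and write $\varrho_{0i}\propto e_iw_i$ on $\cM_b$ with $w_i\in[1,\Gamma_b]$. Set $s_i=1$ if $w_i\le\Gamma_b^{1/2}$, and $s_i=-1$ otherwise. Let $\eta=(1-\Gamma^{-1/2})/2$, suppose that $0\le s_ih_i\le\eta$ for all $i$, and put $\bar h_b=\sum_{j\in\cM_b}\varrho_{0j}h_j$.

On $\cM_b$, the configuration $\varrho^h$ is proportional to $e_iw_if_i$, where $f_i=1+h_i/(1-\bar h_b)$. Since $|\bar h_b|<1/2$, we have $1\le f_i\le1+2\eta\le\Gamma^{1/2}$ when $s_i=1$, and $\Gamma^{-1/2}=1-2\eta\le f_i\le1$ when $s_i=-1$. In both cases $w_if_i\in[1,\Gamma_b]$, so $\varrho^h$ lies in the box. \qed

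\subsection{Proof of Theorem~\ref{thm:main}}

By \eqref{eq:reduce}, it suffices to bound the probability that $H_{\cH_0}$ is accepted at some configuration in $\cP$. It is enough to prove the bound along a further subsequence of any given subsequence. We may therefore assume that $m$ is constant or that $m\to\infty$.

\paragraph{Case 1: $m$ is constant.}
Since $L\le\Delta$, either hypothesis gives $L/\eta\to0$. Apply Lemma~\ref{lem:cone} with $\epsilon_B=\min(\eta,\sqrt L)$, and let $S=(-z_m,z_m)^m$. Given finitely many points $d^1,\ldots,d^r\in D$, take the corresponding vectors $h^1,\ldots,h^r$. Each $\varrho^{h^l}$ lies in $\cP$. By Lemma~\ref{lem:shift}, the vectors $W_{\cH_0,\varrho^{h^l}}$ converge jointly in distribution to the vectors $G-d^l$.

By the portmanteau theorem, the lower limit of the acceptance probability is at least $\P\{G\in\bigcup_l(S+d^l)\}$. Countably many of the open sets $S+d$, $d\in D$, cover $S+D$. The lower limit is therefore at least $\P(G\in S+D)$.

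If $m=1$, then $G$ has unit variance, so $D$ contains a half-line. Thus $S+D$ contains $(-z_1,\infty)$ or $(-\infty,z_1)$, each of which has probability $1-\alpha/2$. If $m\ge2$, then Proposition~\ref{prop:harris}, \v Sid\'ak's inequality and Bernoulli's inequality give
\[
\P(G\in S+D)\ge(1-\alpha/m)^{m/2}\ge1-\alpha/2.
\]

\paragraph{Case 2: $m\to\infty$.}
Hypothesis (b) holds, and we use the notation of Section~\ref{app:many}. Call $a\in\cA$ \emph{movable} if $\|a^\oplus\|^2\ge1/2$. By \eqref{eq:oplus}, at most $m$ entries of $\cA$ are not movable. Fix $\theta\in(0,1)$, $r>0$ and a positive integer $n$, and set
\[
C=2(r+1),\qquad R=Cn+1,\qquad \delta=\frac{\theta}{4Cn},\qquad
\cE=\{a\in\cA:X(a)\ge z-\theta/z\}.
\]
Let $F$ be the event on which all of the following hold:
\begin{enumerate}
\item[(i)] every $a\in\cE$ is movable;
\item[(ii)] $X(a)\le z+r/z$ for every $a\in\cA$;
\item[(iii)] $|\cE|\le n$;
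\item[(iv)] $\ip{a'}{a^\oplus}\ge-2\delta$ whenever $a\in\cE$, $a'\in\cA$ and $X(a')\ge z-R/z$.
\end{enumerate}
Use \eqref{eq:tail}, with union bounds for (i) and (ii) and Markov's inequality for (iii). Since $R\ge\max(r,\theta)$, Lemma~\ref{lem:conflict} shows that (ii) holds and (iv) fails with probability $o(1)$. Therefore
\begin{equation}\label{eq:F}
\limsup\P(F^c)\le\frac{\alpha e^\theta}{2}+\alpha e^{-r}+\frac{\alpha e^\theta}{n}.
\end{equation}

On $F$, define
\begin{equation}\label{eq:h}
h=\frac Cz\sum_{a\in\cE}a^\oplus.
\end{equation}
Then $\|h\|\le Cn/z$ and $0\le s_ih_i\le Cn\Delta/z$. Since $\Delta/\eta\to0$, we have $\varrho^h\in\cP$ for large $B$. We claim that
\begin{equation}\label{eq:margin}
X(a')-\ip{a'}{h}\le z-\frac{\theta}{2z}\qquad\text{for all }a'\in\cA.
\end{equation}
There are three possibilities.
\begin{itemize}
\item If $X(a')<z-R/z$, the left side is less than $z-R/z+Cn/z=z-1/z$.
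\item If $z-R/z\le X(a')<z-\theta/z$, then (iii) and (iv) give $\ip{a'}{h}\ge-2\delta Cn/z=-\theta/(2z)$, which suffices.
\item If $a'\in\cE$, then (i), (iii), (iv) and \eqref{eq:oplus} give $\ip{a'}{h}\ge(C-\theta)/(2z)$. By (ii), the left side is at most $z-1/z+\theta/(2z)\le z-\theta/(2z)$.
\end{itemize}

Because $\cA$ contains both signs of each $a_k$, Lemma~\ref{lem:shift} and \eqref{eq:margin} give
\[
\max_{k\in\cH_0}|W_{k,\varrho^h}|\le\frac{z-\theta/(2z)}{1-2Cn\Delta/z}.
\]
The right side is less than $z$ for large $B$, since $\Delta z\to0$. Thus $H_{\cH_0}$ is accepted at $\varrho^h$ on $F$. Letting $\theta\downarrow0$ and $r,n\to\infty$ in \eqref{eq:F} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:harris}}

Increasing any $\xi_j$ adds an element of $D$ to $G$. Hence $A=\{G\in S+D\}$ is an increasing event, and $A'=\{-G\in S+D\}$ is a decreasing event. They have equal probability by symmetry. Both contain $\{G\in S\}$, because $S=-S$ and $0\in D$. Harris's inequality gives $\P(G\in S)\le\P(A\cap A')\le\P(A)^2$. \qed

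\subsection{Proof of Theorem~\ref{thm:sqrt}}

Within any subsequence, pass to a further one on which $\cH_0$ is constant and Lemma~\ref{lem:cone} holds with $\epsilon_B=\min(\eta,\sqrt L)$. Let $\Sigma$ be the covariance matrix of $G$, and let $S=\{w:(w,\Sigma)\in\mathcal S_{\cH_0}\}$. This set is open and symmetric, and $\P(G\in S)\ge1-\alpha$.

Take $d^1,\ldots,d^r\in D$ and the corresponding $h^1,\ldots,h^r$. Applying Lemma~\ref{lem:shift} to the vectors $a_k\pm a_{k'}$ shows that $\Sigma_{\cH_0,\varrho^{h^l}}\to\Sigma$. Thus the pairs $(W_{\cH_0,\varrho^{h^l}},\Sigma_{\cH_0,\varrho^{h^l}})$ converge jointly in distribution to the pairs $(G-d^l,\Sigma)$.

Since $\mathcal S_{\cH_0}$ is open, the argument of Case~1 above bounds the lower limit of the coverage from below by $\P(G\in S+D)$. By Proposition~\ref{prop:harris}, this is at least $\sqrt{1-\alpha}$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

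In each construction the scores are the observed outcomes.

\paragraph{Part (a).}
Let every matched set have a fixed size $\ell>\Gamma+1$, and let $\varrho_0$ be proportional to $(\Gamma,1,\ldots,1)$ on each set. The first unit has probability $p=\Gamma/(\Gamma+\ell-1)<1/2$. No unit has probability above $p$ under any $\varrho\in\cP_\Gamma$.

Choose $m$ disjoint groups of $n=\lfloor B/m\rfloor$ sets. For $k\le m$, let both potential outcomes equal one for the first unit of each set in group $k$, and zero for all other units. For $k>m$, let $r_{Tik}=1$ and $r_{Cik}=0$ for all $i$. Then $\cH_0=[m]$ and $\Delta^2=(1-p)/(np)$. The statistics $T_1,\ldots,T_m$ are independent binomial variables with parameters $n$ and $p$.

For $k\le m$, the configuration $\varrho_0$ maximizes both the mean and the variance of $T_k$ over $\cP_\Gamma$. Hence $W_{k,\varrho_0}\ge c_m$ implies $W_{k,\varrho}\ge c_m$ for every $\varrho\in\cP_\Gamma$. For $k>m$, we have $W_{k,\varrho}\ge\sqrt B$ for every such $\varrho$.

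For large $B$, the event $\max_{k\le m}W_{k,\varrho_0}\ge c_m$ therefore implies that no $\cJ\supseteq\cH_0$ is accepted, so that $v(\cH_0)<m=V(\cH_0)$. The coverage is thus at most
\begin{equation}\label{eq:upper}
\P(W_{1,\varrho_0}<c_m)^m,
\end{equation}
which tends to $\Phi(c_m)^m$.

\paragraph{Part (b).}
Use the same construction with $K=m=\lceil\exp(\lambda n^{1/3})\rceil$ and $B=mn$, for a fixed $\lambda>0$. Then $\Delta^2(\log m)^3$ is bounded and $z_m^3/\sqrt n\to(2\lambda)^{3/2}$. Put $\gamma=(1-2p)/\sqrt{p(1-p)}>0$. By \eqref{eq:cramer},
\[
m\,\P(W_{1,\varrho_0}\ge z_m)\to\frac\alpha2\exp\{\gamma(2\lambda)^{3/2}/6\}.
\]
The limit of \eqref{eq:upper} with $c_m=z_m$ is therefore below $\epsilon$ when $\lambda$ is large.

\paragraph{Part (c).}
Let $\kappa=(\Gamma-1)/(\Gamma+1)$, and let $U_b=\pm1$ record which member of pair $b$ is treated. Configurations in $\cP_\Gamma$ correspond to vectors $w\in[-\kappa,\kappa]^B$, where $w_b$ is the mean of $U_b$. Let the true means all equal $\kappa$. Put
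\[
K=\lceil\exp(B^{1/3}\log B)\rceil,\qquad z=z_K,\qquad \epsilon=z/\sqrt B,
\]
so that $\epsilon\to0$ and $\epsilon z^2\sim(2\log B)^{3/2}$. Let all $K$ hypotheses be true, with outcome $k$ taking the values $\pm\omega_{bk}$ in pair $b$. Then
\[
W_{k,w}=\frac{\sum_b\omega_{bk}(U_b-w_b)}{\{\sum_b\omega_{bk}^2(1-w_b^2)\}^{1/2}}.
\]

Set $\omega_{b1}=1$. Draw the other $\omega_{bk}$, independently of each other and of $U$, from the two-point distribution with mean $0$, variance $1$ and third moment $-g$. The constant $g>0$ is chosen below. Both atoms are nonzero, so $\Delta=O_g(B^{-1/2})$ for every draw. Constants in $O_g(\cdot)$ may depend on $g$, and those in $O(\cdot)$ do not.

With probability tending to one, $|\sum_b(U_b-\kappa)|\le\epsilon B$. Fix such a vector $U$. If $W_{1,w}<z$, then $w$ lies in
\[
\mathcal W=\Big\{w\in[-\kappa,\kappa]^B:\sum_b|\kappa-w_b|\le2\epsilon B\Big\}.
\]
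For any fixed polynomial $f$, the function $f(\cdot,\kappa)$ is affine on $\{-1,1\}$. Hence, uniformly over $\mathcal W$,
\begin{equation}\label{eq:poly}
\frac1B\sum_bf(U_b,w_b)=\frac{1+\kappa}2f(1,\kappa)+\frac{1-\kappa}2f(-1,\kappa)+O(\epsilon).
\end{equation}

Fix $w\in\mathcal W$ and $k\ge2$. Put $\tau^2=\sum_b(1-w_b^2)$, $z'=z+1/z$ and
\[
Y_b=\frac{\omega_{bk}(U_b-w_b)}{\tau}-\frac{z'(\omega_{bk}^2-1)(1-w_b^2)}{2\tau^2}.
\]
The inequality $\sqrt x\le1+(x-1)/2$ shows that $\sum_bY_b\ge z'$ implies $W_{k,w}\ge z'$. Over the draw of the scores, the $Y_b$ are independent, have mean zero and are $O_g(B^{-1/2})$.

By \eqref{eq:poly}, both $\tau^2$ and $\sum_b(U_b-w_b)^2$ equal $B\{1-\kappa^2+O(\epsilon)\}$. Also by \eqref{eq:poly}, $\sum_b(U_b-w_b)(1-w_b^2)=O(\epsilon B)$ and $\sum_b(U_b-w_b)^3=B\{-2\kappa(1-\kappa^2)+O(\epsilon)\}$. It follows that
\[
\sum_b\E Y_b^2=1+O(\epsilon)+O_g(\epsilon^2),\qquad
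\sum_b\E Y_b^3=\frac{2g\kappa(1-\kappa^2)^{-1/2}+O_g(\epsilon)}{\sqrt B}.
\]
Standardize the sum and apply \eqref{eq:cramer}, whose remainder vanishes because $z^4/B\to0$. For a constant $C_\kappa$ depending only on $\kappa$, and uniformly over $\mathcal W$ and the vectors $U$ under consideration,
\[
\log\P(W_{k,w}\ge z'\mid U)\ge\log\frac{\alpha}{2K}+\Big\{\frac{g\kappa}{3}-C_\kappa-o(1)\Big\}\epsilon z^2.
\]
Choose $g$ so that $g\kappa/3>C_\kappa+1$. Since $\epsilon z^2/\log B\to\infty$, the probability on the left is at least $B^2/(K-1)$ for large $B$. By independence across outcomes,
\[
\P\Big(\max_{k\ge2}W_{k,w}<z'\ \Big|\ U\Big)\le e^{-B^2}.
\]

In the supremum norm, $\mathcal W$ contains a $1/B$-net of at most $(2B+1)^B$ points, and each map $w\mapsto W_{k,w}$ is $O_g(\sqrt B)$-Lipschitz. Moreover $B^{-1/2}=o(1/z)$. A union bound over the net shows that, with probability tending to one, $\max_{k\ge2}W_{k,w}\ge z$ for every $w\in\mathcal W$. Outside $\mathcal W$ we have $W_{1,w}\ge z$.

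Thus $v_\alpha([K])<K=V([K])$ with probability tending to one, jointly over the scores and the assignment. By averaging, the same is true for some fixed sequence of score arrays. \qed

\section{Proof of the result in Section~\ref{sec:weak}}

\subsection{Proof of Theorem~\ref{thm:weak}}

For $k\in\cH_0$, put $q_{ik}=y_{ik}/\varrho_{0i}$. These numbers are fixed and bounded, although they are not all observed. Define $\sigma_k=\sigma_{k,\varrho_0}$, $a_k$, $L$ and $\Delta$ from them as before. Then $\sigma_k^2$ is of order $B$, so $L\le\Delta=O(B^{-1/2})$ and $\Delta^2(\log m)^3\to0$. Since $\sum_i\varrho_{0i}q_{ik}=0$, we have $X(a_k)=\sum_iZ_iq_{ik}/\sigma_k$.

Let $\|h\|_\infty\le1/4$. Expanding $1/(1+h_i^\circ)$, the numerator of $\widehat W_{k,\varrho^h}$ divided by $\sigma_k$ is
\begin{equation}\label{eq:num}
\frac1{\sigma_k}\sum_i\frac{Z_iq_{ik}}{1+h_i^\circ}=X(a_k)-\ip{a_k}{h}-\psi_k(h)+O(\sqrt B\,\|h\|_\infty^2),
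\end{equation}
where $\psi_k(h)=\sigma_k^{-1}\sum_i(Z_i-\varrho_{0i})q_{ik}h_i^\circ$ is linear in $h$. For nonrandom $h$, Hoeffding's inequality gives, for a constant $c>0$ and all $x>0$,
\begin{equation}\label{eq:psi}
\P\{|\psi_k(h)|>x\|h\|_\infty\}\le2e^{-cx^2}.
\end{equation}

The variable $\sigma_k^{-2}\sum_iZ_iq_{ik}^2$ has mean at least one and is a sum of $B$ independent terms of size $O(1/B)$. By Hoeffding's inequality and a union bound, uniformly in $k\in\cH_0$ and $h$, the denominator of $\widehat W_{k,\varrho^h}$ divided by $\sigma_k$ is at least
\begin{equation}\label{eq:den}
(1+2\|h\|_\infty)^{-1}\big\{1-O_\P\big(\sqrt{\log(2m)/B}\,\big)\big\}.
\end{equation}
We pass to subsequences as in the proof of Theorem~\ref{thm:main}.

Suppose that $m$ is constant, and apply Lemma~\ref{lem:cone} with $\epsilon_B=B^{-1/3}$. For each $d\in D$, the corresponding $\varrho^h$ lies in $\cP$ for large $B$. Equations \eqref{eq:num}--\eqref{eq:den} give
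\[
|\widehat W_{k,\varrho^h}|\le|X(a_k)-d_k|+o_\P(1).
\]
Taking finitely many $d$ as in Case~1 of that proof, the lower limit of the coverage is at least $\P\{G\in(-z_m,z_m)^m+D\}\ge1-\alpha/2$.

Suppose instead that $m\to\infty$, and take the event $F$ and the vector $h$ of \eqref{eq:h} from Case~2. The bounds \eqref{eq:F} and \eqref{eq:margin} concern only the variables $X(a)$, so they remain valid. By \eqref{eq:psi} and a union bound,
\[
\max_{k\in\cH_0}\max_{a\in\cA}|\psi_k(a^\oplus)|=O_\P(zB^{-1/2}).
\]
On $F$, linearity then gives $\max_k|\psi_k(h)|=O_\P(B^{-1/2})$, and $\|h\|_\infty=O(B^{-1/2}/z)$. Combining \eqref{eq:margin}, \eqref{eq:num} and \eqref{eq:den}, we obtain on $F$
\[
\max_{k\in\cH_0}|\widehat W_{k,\varrho^h}|\le z-\frac\theta{2z}+O_\P(z^2B^{-1/2}).
\]
The last term is $o_\P(1/z)$, because $z^3/\sqrt B\to0$. Hence $H_{\cH_0}$ is accepted at $\varrho^h\in\cP$ on $F$, apart from an event of vanishing probability. Letting $\theta\downarrow0$ and $r,n\to\infty$ in \eqref{eq:F} completes the proof. \qed

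\end{document}
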